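\documentclass{article}

\usepackage{times}
\usepackage{a4wide}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbS}{\mathbb{S}^{d-1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\sm}{\mathsf{m}}
\newcommand{\sa}{\mathsf{a}}
\newcommand{\su}{\mathsf{u}}
\newcommand{\sv}{\mathsf{v}}
\newcommand{\sw}{\mathsf{w}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
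\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{A perceptron proof of the implicit bias of (stochastic) subgradient descent on homogeneous neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Schechtman and Schreuder on constant step stochastic subgradient descent (SGD) for nonsmooth homogeneous networks with the exponential or logistic loss. The theorem says that, if the normalized margin eventually stays above a positive level, then it converges, and the normalized iterates approach the critical points of the margin on the sphere. Our proof keeps the original assumptions. It is a local version of the perceptron argument, applied directly to the iterates. It uses no differential inclusion, stochastic approximation theorem, martingale inequality, stratification or growth rate for the weights. The only results we quote are textbook facts on semialgebraic sets and curves. Randomness enters through a single expectation, and the proof extends to cyclic and reshuffled batches.
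\end{abstract}

\section{Introduction}

A large neural network can fit its training set in many ways, and the training algorithm decides which one is obtained. This \emph{implicit bias} is comparatively well understood for homogeneous networks. These satisfy $\Phi(x;\lambda w)=\lambda^L\Phi(x;w)$ for $\lambda>0$, and include bias-free ReLU networks of depth $L$. For data $(x_i,y_i)_{i\le n}$ with labels $\pm1$, the classifier is determined by the direction $w/\norm{w}$, and the bias is described through the margin
\[
  \sm(w)=\min_{1\le i\le n} y_i\Phi(x_i;w)\,.
\]

\citet{LL20} showed that, once the loss is small, the limit directions of the subgradient flow satisfy the first-order conditions for maximizing $\sm$ on the unit sphere. They proved the same for gradient descent on smooth networks. The discrete, nonsmooth and stochastic case is due to \citet{SS25}. For the iterates $(w_k)$ of SGD with any constant step, and $u_k=w_k/\norm{w_k}$, they proved that on the event $[\liminf\sm(u_k)>0]$ the sequence $\sm(u_k)$ converges and all limit points of $(u_k)$ are critical.

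Their proof passes through continuous time. They show that $\norm{w_k}^L$ is of order $\log k$, write $(u_k)$ as a noisy Euler scheme for a differential inclusion, and control the noise by a martingale estimate. They then adapt a general convergence theorem for such schemes, and verify its hypothesis on critical values by a stratification and Sard's theorem. We show that none of these tools is needed.

\paragraph{Main contributions.} We prove the same statement, Theorem~\ref{thm:main} below, from two observations.
\begin{itemize}
\item[1.] \emph{The noise does not have to average out.} Criticality allows any convex combination of the samples of least margin, so the proportions in which SGD uses them are irrelevant. It is enough that the other samples be negligible. Proposition~\ref{prop:weights} shows that their total contribution, over the whole of training, is finite.
\item[2.] \emph{Near a noncritical direction $u$, SGD behaves like a perceptron.} There is a unit vector $z$ near $u$ such that every nearly least-margin sample pulls the iterates toward $z$, as long as the margin has not risen a fixed amount above $\sm(u)$. During that time the nonnegative quantity
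\[
  \norm{w_k}-\ip{w_k}{z}=\tfrac12\norm{w_k}\,\norm{u_k-z}^2
\]
decreases, up to summable errors. This one estimate both keeps the iterates near $u$ and forces the margin to rise (Proposition~\ref{prop:rise}).
\end{itemize}
The theorem then follows in two paragraphs, because the margin has finitely many critical values.

\paragraph{Organization of the paper.} Section~\ref{sec:rw} gives the origin of the ideas we use. Sections~\ref{sec:prelim} and~\ref{sec:setting} contain the background and the assumptions. The complete proof occupies Sections~\ref{sec:main} and~\ref{sec:rise}. Appendix~\ref{app:sampling}, on which nothing else depends, treats other sampling schemes.

\section{Related works}\label{sec:rw}

We go from linear predictors to homogeneous networks, and then to general nonsmooth optimization.

\paragraph{Linear predictors.} Comparing the growth of $\ip{w_k}{z}$ with that of $\norm{w_k}$ is the argument of \citet{Nov62} for the perceptron. \citet{JDST20} use it to prove directional convergence of gradient descent for linear classifiers, where convexity provides the required inequality globally. \citet{TLTO23} use correlation inequalities inside a cone to prove local convergence for attention models. We also work locally, but our $z$ is a small perturbation of a \emph{noncritical} direction rather than a candidate limit. That samples other than support vectors contribute little is familiar from \citet{Sou18}, and from \citet{NSS19} for SGD with or without replacement.

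\paragraph{Homogeneous networks.} \citet{LL20} rely on a smoothed margin that increases along the trajectory, and \citet{JT20} show that the direction of the flow converges for definable networks. Later work includes non-homogeneous networks \citep{Cai25}, mirror flow \citep{JM26} and continuous-time Adam \citep{GV26}. For discrete SGD on nonsmooth networks, the proof of \citet{SS25} is the only one we know. We keep their setting and notation. The rescaling of the subgradients in~\eqref{eq:step} and the easy fact that $\norm{w_k}\to\infty$ also appear in their paper, and we include the proofs.

\paragraph{Nonsmooth optimization.} The differential inclusion method used by \citet{SS25} comes from \citet{Ben99}, \citet{BHS05} and \citet{DDKL20}. An older, discrete method first proves an improvement near each noncritical limit point, and then rules out repeated crossings of a noncritical level \citep{Nur79,EN98}. Our final step follows this scheme. That literature works with the generalized differentiable functions of \citet{Nor80}, which are defined by a semismoothness condition. Semismoothness in the semialgebraic case was established by \citet{BDL09} for Clarke subgradients and by \citet[Theorem~3.2]{DD22} for conservative fields. The curve argument in Lemma~\ref{lm:comparator} is adapted from the latter. Lemma~\ref{lm:values} is a known Sard-type statement \citep{BP21,SS25}, which we prove along a curve of critical points, in the spirit of \citet{BDL06}. Finer, quantitative results on subgradient sequences, based on stratifications, are given by \citet{LS25} and \citet{CS26}. Our proofs invoke no result from this section.

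\section{Preliminaries}\label{sec:prelim}

\paragraph{Semialgebraic functions.} A subset of $\bbR^N$ is semialgebraic if it is a finite Boolean combination of sets defined by polynomial inequalities. A map, possibly set-valued, is semialgebraic if its graph is. Thus a semialgebraic subset of $\bbR$ is finite or contains an open interval. By the Tarski--Seidenberg theorem, a set defined from semialgebraic sets by a first-order formula is semialgebraic. For instance, the derivative of a semialgebraic $C^1$ curve is semialgebraic. We need two more facts \citep[4.5 and 4.1]{DM96}, in which $J$ is a bounded open interval.
\begin{description}
\item[Choice.] If $X\subset J\times\bbR^N$ is semialgebraic and has a nonempty fiber over every $t\in J$, then $X$ contains the graph of a semialgebraic map $J\to\bbR^N$.
\item[Monotonicity.] If $f:J\to\bbR$ is semialgebraic, then removing finitely many points splits $J$ into intervals on each of which $f$ is $C^1$ and monotone.
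\end{description}
In particular, such an $f$ has a limit in $[-\infty,+\infty]$ at each end of $J$. If it takes finitely many values, it is constant on each piece. All these facts hold in any o-minimal structure on the real field, so ``semialgebraic'' may be read as ``definable'' throughout.

\paragraph{Conservative set-valued fields.} The following notion covers both Clarke subgradients and the output of backpropagation for semialgebraic networks. We use nothing about it beyond the definition.

\begin{definition}[\citealp{BP21}]\label{def:cons}
Let $f:\bbR^d\to\bbR$ be locally Lipschitz. A \emph{conservative field} for $f$ is a locally bounded map $D:\bbR^d\rightrightarrows\bbR^d$, with closed graph and nonempty values, that obeys the following chain rule. For every absolutely continuous curve $\sw$ on a compact interval and almost every $t$,
\[
  (f\circ\sw)'(t)=\ip{v}{\dot\sw(t)}\qquad\text{for all } v\in D(\sw(t))\,.
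\]
\end{definition}

\section{Problem setting}\label{sec:setting}

The objective is $\frac1n\sum_{i=1}^n l(p_i(w))$, where in classification $p_i(w)=y_i\Phi(x_i;w)$. The two assumptions are those of \citet{SS25}.

\begin{assumption}\label{hyp:loss}
The loss is $l(q)=e^{-q}$ or $l(q)=\log(1+e^{-q})$. Each $p_i:\bbR^d\to\bbR$ is locally Lipschitz and semialgebraic. For some integer $L\ge1$, we have $p_i(\lambda w)=\lambda^Lp_i(w)$ for all $i$, $w$ and $\lambda>0$.
\end{assumption}

\begin{assumption}\label{hyp:field}
Each $p_i$ comes with a semialgebraic conservative field $D_i$ and a measurable selection $\sa_i(w)\in D_i(w)$. For all $w$ and $\lambda>0$,
\[
  D_i(\lambda w)=\lambda^{L-1}D_i(w)\qquad\text{and}\qquad \ip{\sa_i(w)}{w}=Lp_i(w)\,.
\]
\end{assumption}

Fix any step $\gamma>0$ and any batch size $1\le n_b\le n$. The algorithm is
\begin{equation}\label{eq:sgd}\tag{SGD}
  w_{k+1}=w_k-\frac{\gamma}{n_b}\sum_{i\in B_k}l'(p_i(w_k))\,\sa_i(w_k)\,,
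\end{equation}
where $B_k$ is uniform among the subsets of $\{1,\dots,n\}$ of size $n_b$ and independent of $\cF_k:=\sigma(w_0,B_0,\dots,B_{k-1})$. Deterministic descent is the case $n_b=n$. We write
\[
  \sm(w):=\min_i p_i(w)\,,\qquad \rho_k:=\norm{w_k}\,,\qquad u_k:=w_k/\rho_k\,,\qquad \cE:=[\liminf\sm(u_k)>0]\,.
\]
If $w_k=0$ we put $u_k=0$. As $\sm(0)=0$, this happens only finitely often on $\cE$.

\paragraph{On Assumption~\ref{hyp:loss}.} All we need from the loss is
\begin{equation}\label{eq:tail}
  \tfrac12e^{-q}\le -l'(q)\le e^{-q}\qquad\text{for } q\ge0\,.
\end{equation}

\paragraph{On Assumption~\ref{hyp:field}.} It lets us write each step as a nonnegative combination of bounded vectors. For $w_k\neq0$, set
\[
  \alpha_{i,k}:=\frac{\gamma}{n_b}\,\one_{i\in B_k}\,\rho_k^{L-1}\,|l'(p_i(w_k))|\,,\qquad g_{i,k}:=\rho_k^{1-L}\sa_i(w_k)\,,
\]
and let $G$ bound the norms of all elements of $D_i(u)$, for $i\le n$ and $u\in\bbS$. Then
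\begin{equation}\label{eq:step}
  w_{k+1}-w_k=\sum_{i=1}^n\alpha_{i,k}\,g_{i,k}\,,\qquad g_{i,k}\in D_i(u_k)\,,\qquad \norm{g_{i,k}}\le G\,,\qquad \ip{g_{i,k}}{u_k}=Lp_i(u_k)\,.
\end{equation}
If $w_k=0$ we put $\alpha_{i,k}=0$.

\section{Main result}\label{sec:main}

We start with the weights $\alpha_{i,k}$. For $\delta>0$, let
\[
  \alpha_k:=\sum_{i=1}^n\alpha_{i,k}\,,\qquad \beta_k(\delta):=\sum_{i\,:\,p_i(u_k)>\sm(u_k)+\delta}\alpha_{i,k}\,.
\]
So $\alpha_k$ is the total weight of step $k$, and $\beta_k(\delta)$ is the part carried by samples that are not within $\delta$ of the least margin. The next proposition contains all the probability in the proof.

\begin{proposition}\label{prop:weights}
Under Assumptions~\ref{hyp:loss}--\ref{hyp:field}, almost surely on $\cE$, the sequence $(\rho_k)$ is eventually nondecreasing and
\[
  \rho_k\to\infty\,,\qquad \alpha_k\to0\,,\qquad \sum_k\alpha_k=\infty\,,\qquad \sum_k\beta_k(\delta)<\infty\quad\text{for every }\delta>0\,.
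\]
\end{proposition}

\begin{proof}
Fix rationals $\varepsilon,\delta>0$ and $k_0\in\bbN$. For $k\ge k_0$, let $E_k\in\cF_k$ be the event that $\sm(u_j)\ge\varepsilon$ for $k_0\le j\le k$, and let $E=\bigcap_kE_k$. The event $\cE$ is a countable union of such events $E$, and $\beta_k(\delta)$ is monotone in $\delta$. So it suffices to argue on $E$, for this one $\delta$.

\emph{Growth of the norm.} On $E_k$, \eqref{eq:step} and~\eqref{eq:tail} give
\begin{equation}\label{eq:growth}
  \rho_{k+1}\ge\ip{w_{k+1}}{u_k}\ge\rho_k+\varepsilon\alpha_k\,,\qquad \alpha_k\le\gamma\rho_k^{L-1}e^{-\varepsilon\rho_k^L}\le A\,,
\end{equation}
where $A:=\sup_{\rho>0}\gamma\rho^{L-1}e^{-\varepsilon\rho^L}<\infty$. Thus on $E$ the sequence $(\rho_k)_{k\ge k_0}$ is positive and nondecreasing. If it were bounded, then $\alpha_k$ would be bounded away from zero by~\eqref{eq:tail}, and~\eqref{eq:growth} would make it unbounded. Hence $\rho_k\to\infty$, and $\alpha_k\to0$ by~\eqref{eq:growth}. Since $\rho_{k+1}-\rho_k\le G\alpha_k$, we also get $\sum_k\alpha_k=\infty$.

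\emph{Summability.} Consider the indices $k\ge k_0$ for which $E_k$ occurs. By~\eqref{eq:growth}, their intervals $[\rho_k,\rho_k+\varepsilon\alpha_k)$ are pairwise disjoint. Those that start in $[N,N+1)$ have total length at most $1+\varepsilon A$. This gives the deterministic bound
\begin{equation}\label{eq:budget}
  \sum_{k\ge k_0}\one_{E_k}\,e^{-\delta\rho_k^L}\alpha_k\le C:=(\varepsilon^{-1}+A)\sum_{N\ge0}e^{-\delta N^L}<\infty\,.
\end{equation}
Given $\cF_k$, a fixed sample of least margin lies in $B_k$ with probability $n_b/n$. On $E_k$ we therefore have $\bbE[\alpha_k\mid\cF_k]\ge\frac{\gamma}{2n}\rho_k^{L-1}e^{-\sm(w_k)}$ by~\eqref{eq:tail}, and so
\begin{equation}\label{eq:beta}
  \beta_k(\delta)\le\gamma\rho_k^{L-1}e^{-\sm(w_k)-\delta\rho_k^L}\le 2n\,e^{-\delta\rho_k^L}\,\bbE[\alpha_k\mid\cF_k]\,.
\end{equation}
Multiply by $\one_{E_k}$, take expectations and sum. As $E_k$ and $\rho_k$ are $\cF_k$-measurable, \eqref{eq:budget} yields $\bbE\sum_{k\ge k_0}\one_{E_k}\beta_k(\delta)\le2nC$. Hence $\sum_k\beta_k(\delta)<\infty$ almost surely on $E$.
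\end{proof}

We now recall the critical set of \citet{SS25}. For $u\in\bbS$, let $I(u):=\{i:p_i(u)=\sm(u)\}$ and
\[
  \bar D(u):=\conv\bigcup_{i\in I(u)}D_i(u)\,,\qquad \bar D_s(u):=\{v-\ip{v}{u}u: v\in\bar D(u)\}\,.
\]
Both sets are nonempty, compact and convex. The critical set is
\[
  \cZ_s:=\{u\in\bbS: 0\in\bar D_s(u)\}\,.
\]
In words, $u$ is critical when $\bar D(u)$ contains a multiple of $u$. The set $\cZ_s$ is semialgebraic, since convex combinations of $d+1$ points suffice to form $\bar D(u)$.

\begin{lemma}\label{lm:values}
The set $\sm(\cZ_s)$ is finite.
\end{lemma}

\begin{proof}
Otherwise it contains an open interval $J$, and choice gives a semialgebraic curve $\su:J\to\cZ_s$ with $\sm(\su(t))=t$. By monotonicity we can shrink $J$ so that $\su$ is $C^1$ and $I(\su(t))$ is a constant set $I$. Then $p_i(\su(t))=t$ for $i\in I$. By the chain rule, for almost every $t$, we have $\ip{v}{\dot\su(t)}=1$ for all $v\in\bigcup_{i\in I}D_i(\su(t))$, hence for all $v\in\bar D(\su(t))$. But one such $v$ is a multiple of $\su(t)$, and $\ip{\su(t)}{\dot\su(t)}=0$ because $\su$ stays on the sphere.
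\end{proof}

The next proposition says that, starting near a noncritical direction, the margin rises by a fixed amount before the iterates can move away. It is proved in Section~\ref{sec:rise}.

\begin{proposition}\label{prop:rise}
Let Assumptions~\ref{hyp:loss}--\ref{hyp:field} hold, and fix a trajectory that satisfies the conclusions of Proposition~\ref{prop:weights}. Let $u\in\bbS\setminus\cZ_s$, and let $U\subset\bbR^d$ be a neighborhood of $u$. There are $\delta>0$, $k_1\in\bbN$ and a neighborhood $V$ of $u$ with the following property. If $k\ge k_1$ and $u_k\in V$, then for some $k'\ge k$,
\[
  u_k,\dots,u_{k'}\in U\qquad\text{and}\qquad \sm(u_{k'})>\sm(u)+\delta\,.
\]
\end{proposition}

\begin{theorem}[\citealp{SS25}]\label{thm:main}
Under Assumptions~\ref{hyp:loss}--\ref{hyp:field}, almost surely on $\cE$, the sequence $\sm(u_k)$ has a positive limit and $\dist(u_k,\cZ_s)\to0$.
\end{theorem}

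\begin{proof}
Fix a trajectory in $\cE$ that satisfies the conclusions of Proposition~\ref{prop:weights}. We have $\norm{u_{k+1}-u_k}\le2G\alpha_k/\rho_k\to0$, so $\sm(u_{k+1})-\sm(u_k)\to0$.

\emph{The margin converges.} Suppose it does not. By Lemma~\ref{lm:values} we can choose $\liminf\sm(u_k)<b<c<\limsup\sm(u_k)$ with $c\notin\sm(\cZ_s)$. The margin falls from $c$ to $b$ infinitely often. That is, there are pairs $k<k''$, with $k$ arbitrarily large, such that
\[
  \sm(u_k)\ge c\,,\qquad \sm(u_j)<c\ \text{ for } k<j\le k''\,,\qquad \sm(u_{k''})<b\,.
\]
Along a subsequence of these pairs, $u_k$ tends to some $u\in\bbS$. Since $\sm(u_{k+1})<c\le\sm(u_k)$, we have $\sm(u)=c$, and so $u\notin\cZ_s$. Apply Proposition~\ref{prop:rise} with $U=\{\sm>b\}$. Far enough along the subsequence it gives $k'\ge k$ with $\sm(u_{k'})>c+\delta$, and $k'<k''$ because $u_{k''}\notin U$. This forces $k'=k$, contradicting $\sm(u_k)\to c$. Hence $\sm(u_k)$ has a limit $m^*$, which is positive on $\cE$.

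\emph{Limit points are critical.} Every limit point $u$ of $(u_k)$ has $\sm(u)=m^*$. If $u\notin\cZ_s$, then Proposition~\ref{prop:rise} gives arbitrarily large $k'$ with $\sm(u_{k'})>m^*+\delta$, which is impossible. So all limit points lie in $\cZ_s$, and $\dist(u_k,\cZ_s)\to0$ by compactness of the sphere.
\end{proof}

The words ``almost surely'' are implicit in the original statement, and cannot be dropped when $n_b<n$. For example, in $\bbR^2$ take $p_1(w)=w^{(1)}$ and $p_2(w)=w^{(1)}/2+w^{(2)}$ with their gradients, $w_0=(1,0)$, and $B_k=\{1\}$ for all $k$. Then $u_k=(1,0)$ has margin $1/2$ and is not critical.

Table~\ref{tab:compare} shows what replaces each part of the original proof. That proof also yields information that is not part of Theorem~\ref{thm:main} and that we do not derive, namely the growth rate of $\norm{w_k}$ and the description of $(u_k)$ by a flow. Nor do we treat the variant, in the last appendix of \citet{SS25}, in which the normalized margin may tend to zero.

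\begin{table}[ht]
\centering\small
\begin{tabular}{@{}p{0.16\textwidth}p{0.46\textwidth}p{0.29\textwidth}@{}}
\toprule
 & \citet{SS25} & This paper\\
\midrule
Size of the steps & Two-sided estimate $\norm{w_k}^L\asymp\log k$ & Only \eqref{eq:growth}\\[2pt]
Sampling noise & Martingale estimate of \citet{Ben99}, after truncating the random step-sizes & The expectation of \eqref{eq:beta}\\[2pt]
Local progress & Taylor expansion of $u_k$, interpolation and compactness to reach a differential inclusion, conservativity of $\bar D$ & Lemma~\ref{lm:comparator} and inequality \eqref{eq:perceptron}\\[2pt]
Critical values & Variational stratification and Sard's theorem & One curve (Lemma~\ref{lm:values})\\[2pt]
Conclusion & An adaptation of \citet[Theorem~3.2]{DDKL20} & The two paragraphs above\\
\bottomrule
\end{tabular}
\caption{The ingredients of the two proofs.}\label{tab:compare}
\end{table}

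\section{Proof of Proposition~\ref{prop:rise}}\label{sec:rise}

We first construct the vector $z$ that plays the role of the separating direction in the perceptron argument. This step does not involve the algorithm.

\begin{lemma}\label{lm:comparator}
Let $u\in\bbS\setminus\cZ_s$, and let $U\subset\bbR^d$ be a neighborhood of $u$. There are $\delta>0$, $z\in\bbS$ and an open ball $K$ centered at $z$, with $u\in K\subset U$, such that for all $i$, $w\in K$ and $v\in D_i(w)$,
\begin{equation}\label{eq:comparator}
  p_i(w)\le\sm(u)+2\delta\quad\Longrightarrow\quad \ip{v}{z-w}\ge\delta\,.
\end{equation}
\end{lemma}

\begin{proof}
Let $s\neq0$ be the element of least norm of the compact convex set $\bar D_s(u)$, and put $h=4s/\norm{s}^2$. Then $h\perp u$ and
\begin{equation}\label{eq:separate}
  \ip{v}{h}\ge4\qquad\text{for all } v\in\bar D(u)\,.
\end{equation}
Let $z_t:=(u+th)/\norm{u+th}=u+th+O(t^2)$, and let $K_t$ be the open ball of center $z_t$ and radius $2t\norm{h}$. For all $t$ in some interval $(0,t_0)$ we have $u\in K_t\subset U$. We claim that $(\delta,z,K)=(t,z_t,K_t)$ satisfies~\eqref{eq:comparator} for one of these $t$.

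If not, choice provides semialgebraic maps $i(t)$, $\sw(t)\in K_t$ and $\sv(t)\in D_{i(t)}(\sw(t))$ on $(0,t_0)$ with
\begin{equation}\label{eq:fail}
  p_{i(t)}(\sw(t))\le\sm(u)+2t\qquad\text{and}\qquad \ip{\sv(t)}{z_t-\sw(t)}<t\,.
\end{equation}
By monotonicity, after reducing $t_0$, the index $i(t)=i$ is constant and $\sw$ is $C^1$. Since $\norm{\sw(t)-u}\le4t\norm{h}$, the semialgebraic maps $(\sw(t)-u)/t$ and $\sv(t)$ are bounded. They therefore have limits $\xi$ and $v_0$ as $t\downarrow0$, and $v_0\in D_i(u)$ because $D_i$ has a closed graph. Each coordinate of $\dot\sw(t)$ also has a limit in $[-\infty,+\infty]$, so $\dot\sw(t)\to\xi$ by the mean value theorem. Thus $\sw$, extended by $\sw(0)=u$, is $C^1$ on $[0,t_0)$, and the chain rule gives
\[
  p_i(\sw(t))=p_i(u)+\int_0^t\ip{\sv(\tau)}{\dot\sw(\tau)}\,\mathrm{d}\tau=p_i(u)+t\ip{v_0}{\xi}+o(t)\,.
\]
Now let $t\downarrow0$ in~\eqref{eq:fail}. The first inequality gives $p_i(u)=\sm(u)$, so that $v_0\in\bar D(u)$, and then $\ip{v_0}{\xi}\le2$. The second, divided by $t$, gives $\ip{v_0}{h-\xi}\le1$. Adding these, $\ip{v_0}{h}\le3$, which contradicts~\eqref{eq:separate}.
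\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rise}]
Take $\delta$, $z$ and $K$ from Lemma~\ref{lm:comparator}, and let $r$ be the radius of $K$. Let $V$ be the open ball of center $z$ and radius $r'$, where $\norm{u-z}<r'<r$. Write $\beta_j=\beta_j(\delta)$ and $R:=(2G+\delta)\sum_j\beta_j<\infty$. By the conclusions of Proposition~\ref{prop:weights}, there is $k_1$ such that for all $j\ge k_1$,
\begin{equation}\label{eq:late}
  0<\rho_j\le\rho_{j+1}\,,\qquad G^2\alpha_j\le\delta\rho_j\,,\qquad (r')^2+2R/\rho_j\le r^2\,.
\end{equation}
Consider the potential
\[
  \Psi_j:=\rho_j-\ip{w_j}{z}=\tfrac12\rho_j\norm{u_j-z}^2\ge0\,.
\]

\emph{One step.} Let $j\ge k_1$ and $\Delta_j=w_{j+1}-w_j$. Expanding $\rho_{j+1}^2$ in $2\rho_j\rho_{j+1}\le\rho_j^2+\rho_{j+1}^2$ gives $\rho_{j+1}\le\rho_j+\ip{\Delta_j}{u_j}+\norm{\Delta_j}^2/(2\rho_j)$. As $\norm{\Delta_j}\le G\alpha_j$, we obtain from~\eqref{eq:step} and~\eqref{eq:late}
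\[
  \Psi_{j+1}-\Psi_j\le-\sum_{i=1}^n\alpha_{i,j}\ip{g_{i,j}}{z-u_j}+\frac\delta2\alpha_j\,.
\]
Call $j$ \emph{low} if $u_j\in K$ and $\sm(u_j)\le\sm(u)+\delta$. If $j$ is low, each sample $i$ not counted in $\beta_j$ has $p_i(u_j)\le\sm(u)+2\delta$, so $\ip{g_{i,j}}{z-u_j}\ge\delta$ by~\eqref{eq:comparator}. For the other samples this inner product is at least $-2G$. Hence, for every low $j\ge k_1$,
\begin{equation}\label{eq:perceptron}
  \Psi_{j+1}-\Psi_j\le-\frac\delta2\alpha_j+(2G+\delta)\beta_j\,.
\end{equation}

\emph{Summing.} Let $k\ge k_1$ and $u_k\in V$. If every $j\ge k$ were low, then~\eqref{eq:perceptron} and $\sum_j\alpha_j=\infty$ would give $\Psi_j\to-\infty$. So there is a first index $k'\ge k$ that is not low. Summing~\eqref{eq:perceptron} over $k\le j<k'$ gives $\Psi_{k'}\le\Psi_k+R$, and by~\eqref{eq:late},
\[
  \norm{u_{k'}-z}^2=\frac{2\Psi_{k'}}{\rho_{k'}}\le\frac{2\Psi_k+2R}{\rho_k}=\norm{u_k-z}^2+\frac{2R}{\rho_k}<r^2\,.
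\]
Thus $u_k,\dots,u_{k'}$ all lie in $K\subset U$. Since $u_{k'}\in K$ and $k'$ is not low, $\sm(u_{k'})>\sm(u)+\delta$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Bena\"im(1999)]{Ben99}
M.~Bena\"im. Dynamics of stochastic approximation algorithms. In \emph{S\'eminaire de Probabilit\'es XXXIII}, pages 1--68. Springer, 1999.

\bibitem[Bena\"im et~al.(2005)]{BHS05}
M.~Bena\"im, J.~Hofbauer, and S.~Sorin. Stochastic approximations and differential inclusions. \emph{SIAM J. Control Optim.}, 44:328--348, 2005.

\bibitem[Bolte et~al.(2006)]{BDL06}
J.~Bolte, A.~Daniilidis, and A.~Lewis. A nonsmooth Morse--Sard theorem for subanalytic functions. \emph{J. Math. Anal. Appl.}, 321:729--740, 2006.

\bibitem[Bolte et~al.(2009)]{BDL09}
J.~Bolte, A.~Daniilidis, and A.~Lewis. Tame functions are semismooth. \emph{Math. Program.}, 117:5--19, 2009.

\bibitem[Bolte and Pauwels(2021)]{BP21}
J.~Bolte and E.~Pauwels. Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. \emph{Math. Program.}, 188:19--51, 2021.

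\bibitem[Cai et~al.(2025)]{Cai25}
Y.~Cai, K.~Zhou, J.~Wu, S.~Mei, M.~Lindsey, and P.~L. Bartlett. Implicit bias of gradient descent for non-homogeneous deep networks. arXiv:2502.16075, 2025.

\bibitem[Chzhen and Schechtman(2026)]{CS26}
E.~Chzhen and S.~Schechtman. On convergence rates of subgradient descent on semialgebraic functions. arXiv:2604.17060, 2026.

\bibitem[Davis and Drusvyatskiy(2022)]{DD22}
D.~Davis and D.~Drusvyatskiy. Conservative and semismooth derivatives are equivalent for semialgebraic maps. \emph{Set-Valued Var. Anal.}, 30, 2022. Numbering as in arXiv:2102.08484.

\bibitem[Davis et~al.(2020)]{DDKL20}
D.~Davis, D.~Drusvyatskiy, S.~Kakade, and J.~D. Lee. Stochastic subgradient method converges on tame functions. \emph{Found. Comput. Math.}, 20:119--154, 2020.

\bibitem[van~den Dries and Miller(1996)]{DM96}
L.~van~den Dries and C.~Miller. Geometric categories and o-minimal structures. \emph{Duke Math. J.}, 84:497--540, 1996.

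\bibitem[Ermoliev and Norkin(1998)]{EN98}
Y.~M. Ermoliev and V.~I. Norkin. Stochastic generalized gradient method for solving nonconvex nonsmooth stochastic optimization problems. \emph{Cybernet. Systems Anal.}, 34:196--215, 1998.

\bibitem[Gronich and Vardi(2026)]{GV26}
E.~Gronich and G.~Vardi. Watch your step: Adam's margin maximization bias depends on the learning rate schedule. arXiv:2611.01929, 2026.

\bibitem[Jacobs and Mont\'ufar(2026)]{JM26}
T.~Jacobs and G.~Mont\'ufar. Implicit bias of mirror flow in homogeneous neural networks: sparse and dense feature learning. arXiv:2605.19458, 2026.

\bibitem[Ji et~al.(2020)]{JDST20}
Z.~Ji, M.~Dud\'ik, R.~E. Schapire, and M.~Telgarsky. Gradient descent follows the regularization path for general losses. In \emph{COLT}, 2020.

\bibitem[Ji and Telgarsky(2020)]{JT20}
Z.~Ji and M.~Telgarsky. Directional convergence and alignment in deep learning. In \emph{NeurIPS}, 2020.

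\bibitem[Lai and Song(2025)]{LS25}
L.~Lai and M.~Song. On the diameter of subgradient sequences in o-minimal structures. arXiv:2511.06868, 2025.

\bibitem[Lyu and Li(2020)]{LL20}
K.~Lyu and J.~Li. Gradient descent maximizes the margin of homogeneous neural networks. In \emph{ICLR}, 2020.

\bibitem[Nacson et~al.(2019)]{NSS19}
M.~S. Nacson, N.~Srebro, and D.~Soudry. Stochastic gradient descent on separable data: exact convergence with a fixed learning rate. In \emph{AISTATS}, 2019.

\bibitem[Norkin(1980)]{Nor80}
V.~I. Norkin. Generalized-differentiable functions. \emph{Cybernetics}, 16:10--12, 1980.

\bibitem[Novikoff(1962)]{Nov62}
A.~B.~J. Novikoff. On convergence proofs on perceptrons. In \emph{Symposium on the Mathematical Theory of Automata}, pages 615--622, 1962.

\bibitem[Nurminskii(1979)]{Nur79}
E.~A. Nurminskii. \emph{Numerical Methods for Solving Deterministic and Stochastic Minimax Problems} (in Russian). Naukova Dumka, Kiev, 1979.

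\bibitem[Schechtman and Schreuder(2025)]{SS25}
S.~Schechtman and N.~Schreuder. The late-stage training dynamics of (stochastic) subgradient descent on homogeneous neural networks. arXiv:2502.05668, 2025.

\bibitem[Soudry et~al.(2018)]{Sou18}
D.~Soudry, E.~Hoffer, M.~S. Nacson, S.~Gunasekar, and N.~Srebro. The implicit bias of gradient descent on separable data. \emph{J. Mach. Learn. Res.}, 19, 2018.

\bibitem[Tarzanagh et~al.(2023)]{TLTO23}
D.~A. Tarzanagh, Y.~Li, C.~Thrampoulidis, and S.~Oymak. Transformers as support vector machines. arXiv:2308.16898, 2023.

\end{thebibliography}

\appendix

\section{General sampling setting}\label{app:sampling}

The law of the batches was used only in the second inequality of~\eqref{eq:beta}. It can be replaced by a deterministic condition, which holds for cyclic passes over the data and for reshuffling at each epoch, even by an adversary.

\begin{theorem}
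Let Assumptions~\ref{hyp:loss}--\ref{hyp:field} hold. Run~\eqref{eq:sgd} with arbitrary batches of size $n_b$ such that, for some $T$, every sample appears in any $T$ consecutive batches. If $\liminf\sm(u_k)>0$, then $\sm(u_k)$ converges and $\dist(u_k,\cZ_s)\to0$.
\end{theorem}

\begin{proof}
Choose $\varepsilon>0$ and $k_0$ with $\sm(u_k)\ge\varepsilon$ for $k\ge k_0$, and let $\delta>0$. The proof of Proposition~\ref{prop:weights} is unchanged up to and including~\eqref{eq:budget}, so we only have to show that $\sum_k\beta_k(\delta)<\infty$.

By homogeneity, the functions $p_i$ and $w\mapsto\norm{w}^L$ have Lipschitz constant $O(\rho^{L-1})$ on the ball of radius $\rho$. By~\eqref{eq:growth}, $\norm{w_{k+1}-w_k}\le G\gamma\rho_k^{L-1}e^{-\varepsilon\rho_k^L}$. Hence $p_i(w_{k+1})-p_i(w_k)\to0$ and $\rho_{k+1}^L-\rho_k^L\to0$. It follows that
\[
  \theta_{i,k}:=\gamma\rho_k^{L-1}e^{-p_i(w_k)-\delta\rho_k^L}\qquad\text{satisfies}\qquad \theta_{i,k+1}/\theta_{i,k}\to1\,.
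\]
For large $k$, pick $i\in I(u_k)$ and $j\in\{k,\dots,k+T-1\}$ with $i\in B_j$. The first inequality of~\eqref{eq:beta} and the lower bound in~\eqref{eq:tail} give
\[
  \beta_k(\delta)\le\theta_{i,k}\le2\theta_{i,j}\le4n_b\,e^{-\delta\rho_j^L}\alpha_j\,.
\]
Each $j$ is picked by at most $T$ values of $k$, so $\sum_k\beta_k(\delta)<\infty$ by~\eqref{eq:budget}. The trajectory thus satisfies the conclusions of Proposition~\ref{prop:weights}, and the proofs of Proposition~\ref{prop:rise} and Theorem~\ref{thm:main} apply as written.
\end{proof}

\end{document}
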